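# Finite length of relaxation methods with overshooting, drifting costs and asynchronous updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dual relaxation for linearly constrained problems whose cost is strictly convex and separable, with real valued conjugate. Steps may be taken in any order within finitely many subspaces, and the costs may change at every step. A step may overshoot the line minimum, subject to an Armijo test with an arbitrary fixed positive parameter. We bound the distance travelled by the prices by a constant times the sum of three quantities: the initial distance to a dual solution, the total variation of the marginal costs, and the length of the steps that fail the test. The constant, which is not explicit, is independent of the costs and of the order. For fixed costs with a dual solution, we deduce convergence to an optimal price vector under a Wolfe-type line search, provided every price is relaxed infinitely often. The same conclusion holds for a sufficiently damped method with bounded delays, and for a method in which connected processors average their price vectors at arbitrary times.

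*Key words:* Gauss–Seidel relaxation, Armijo rule, asynchronous algorithms, path length, separable convex programming.

## 1. Introduction

Our starting point is the problem

$$\text{minimize }\ \sum_{j=1}^m f_j(x_j)\qquad\text{subject to }\ Ex=0,\tag{1}$$

where $E$ is an $n\times m$ matrix with entries $e_{ij}$ and columns $E_j$. All costs in this paper satisfy the following assumption.

**Assumption A.** Each $f_j$ is proper, lower semicontinuous and strictly convex, and its conjugate $g_j$ is real valued.

Thus $g_j$ can be any differentiable convex function on $R$. The dual problem is to minimize

$$q(p)=\sum_{j=1}^m g_j(E_j^Tp)\tag{2}$$

over price vectors $p\in R^n$. We write $d_i=\partial q/\partial p_i$. If $p$ minimizes $q$, then $x_j=\nabla g_j(E_j^Tp)$ solves (1).

Tseng and Bertsekas [13] showed that essentially cyclic coordinate descent on $q$ yields the primal solution, and left open whether the prices converge. Their method never moves uphill, uses current prices, and keeps the cost fixed. Over-relaxation, backtracking line searches, parallel execution and continuation each give up one of these features. We prove one estimate that allows for such departures:

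$$\text{length of the price path}\ \le\ C\,(\text{initial distance to a dual solution}+\text{cost drift}+\text{errors}).\tag{3}$$

A step that passes an Armijo test does not count as an error, however small the Armijo parameter, and even if most of the step is uphill. The constant depends only on $E$, the search subspaces and that parameter. No curvature, Lipschitz or level set condition is imposed.

For network matrices, convergence of the prices is proved in [4], and asynchronous methods are treated in [3, 14]. These results rest on monotonicity or nonexpansiveness properties that general matrices lack. Kiwiel [9] establishes primal convergence in arbitrary order. Luo and Tseng [11] prove linear convergence of the iterates, even for nonseparable costs, but they need a positive definite Hessian and a restricted order.

Finite length is known in several other settings:

- Güntürk and Thao [8] prove it for relaxed orthogonal projections in arbitrary order. This corresponds to a fixed quadratic cost, on which their constant depends.
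- Voráček and Werner [15] prove it for bounded runs of a coordinate method applied to a maximum of affine functions.
- Absil, Mahony and Andrews [1] use the test (4) below, with the whole space as the only search subspace, for analytic costs.

Some structure such as (2) is needed. Bolte and Pauwels [5] give a smooth convex function of two variables for which the Gauss–Seidel iterates do not converge.

Our proof is by compactness. It gives neither a value for $C$ nor a rate of convergence.

## 2. Algorithm description

Fix a finite family $\mathcal A$ of subspaces of $R^n$ and a scalar $\sigma\in(0,\frac12]$. Let $|x|_W$ denote the Euclidean norm of the projection of $x$ on a subspace $W$. At iteration $r$ the dual cost is $q^r(p)=\sum_jg_j^r(E_j^Tp)$. We call $u=p^{r+1}-p^r$ an *Armijo step* if, for some $W\in\mathcal A$, we have $u\in W$, $|\nabla q^r(p^r)|_W>0$ and

$$q^r(p^r+u)\le q^r(p^r)-\sigma|u|\,|\nabla q^r(p^r)|_W.\tag{4}$$

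For coordinate steps and block gradient steps this is the usual Armijo test.

The change of cost is measured by numbers $\omega_r\ge0$ with

$$\nabla g_j^r(c-\omega_r)\le\nabla g_j^{r+1}(c)\le\nabla g_j^r(c+\omega_r)\qquad\text{for all }c,j.\tag{5}$$

This holds if $f_j^r$ and $f_j^{r+1}$ have the same domain and their difference is $\omega_r$-Lipschitz there. The *defect* of a sequence of iterations is $\sum\omega_r$ plus the total length of the steps that are not Armijo steps.

We will often use the following *subdivision remark*. Suppose the slope of the cost is nonpositive throughout a move along a line $W$. Cut the move where the slope has halved and where it first vanishes. This gives finitely many steps satisfying (4) and one remaining step that can be made arbitrarily short.

For a fixed cost and $\delta\in(0,1)$, the basic method is as follows.

**Relaxation Iteration.** Choose any $i$. If $d_i(p)=0$, leave $p$ unchanged. Otherwise move $p_i$ in the direction $-d_i(p)$ to a point $p'$ with $d_i(p')/d_i(p)\le\delta$. We require that either $q$ decreases strictly throughout the move, or $q(p')\le q(p)-\sigma|d_i(p)|\,|p'-p|$.

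This includes the iteration of [13], provided the latter does not continue past the first zero of $d_i$. Some proviso is necessary. For

$$q(p)=p_1^2+(p_2-p_1-1)_+^2+(-p_2-p_1-1)_+^2,$$

two exact minimizations can lead from $(a,1+a)$, $a>0$, to $(a/2,-1-a/2)$, so that $p_2$ oscillates forever.

We also consider two distributed methods.

**Delayed Iteration.** Let $\lambda_i(p)$ be the scalar of least magnitude that, added to $p_i$, makes $d_i$ vanish. At iteration $r$, add $\gamma\lambda_i(\hat p^r)$ to some price $p_i$. Each component of $\hat p^r$ is taken from one of $p^{\max(0,r-T)},\dots,p^r$.

**Averaging Iteration.** Each of $K$ processors holds its own price vector. Either one processor applies a relaxation iteration to its vector, or two processors both replace their vectors by their average.

## 3. Convergence analysis

If (3) failed, there would be closed paths along which almost every step lowers the cost. Repeating such a path, and adding a coordinate of small positive cost that counts its length, gives a path that moves uphill on the average. We rule this out by induction on the number of nonlinear cost terms. Lemmas 1–3 describe the curves that arise as limits of rescaled paths. Lemmas 4–8 carry out the induction, with an ergodic theorem to pass between scales.

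Slopes of many orders of magnitude must be retained in the limit. We therefore work in an ultrapower ${}^*R$ of the reals over the integers, using transfer, countable saturation and Loeb measure [7]. The standard part, with values in $[-\infty,\infty]$, is denoted by st. We write $a=O(b)$ if $|a|\le Cb$ for some real $C$, and $a\ll b$ if $b>0$ and $a/b$ is infinitesimal. *Appreciable* means not infinitesimal. Subspaces, limit curves and their velocities are always real.

A *circuit* of a subspace $W\subset R^\nu$ is a unit vector of $W$ with minimal support. A vector *conforms* to $u$ if each of its nonzero components has the sign of that component of $u$. Every $u\in W$ is a nonnegative combination of at most $\nu$ circuits conforming to $u$ [12, Ch. 10].

A real vector $b\in W$ is a *$W$-descent at* $x\in{}^*R^\nu$ if $b'\cdot x\le0$ for all real $b'\in W$ near $b$. Equivalently, $b\cdot x\le-c|x|_W$ for some real $c>0$. Let $\Gamma(\mathcal W,x)$ be the set of $W$-descents at $x$ with $W\in\mathcal W$.

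We say that $W$ *fits* $b$ if $b\in W$ and $W$ vanishes in every coordinate where $b$ does. We say that $x'$ is *behind* $x$ if $b_j(x_j'-x_j)\le0$ for all $j$. When $W$ fits $b$, a $W$-descent at $x$ is also one at every point behind $x$.

### Limit curves

A *field* is an internal map $x(t)=(x_1(t_1),\dots,x_\nu(t_\nu))$ with continuous nondecreasing components. A *witness* at a real point $z$ is a vector whose $j$th component lies between $x_j(c')$ and $x_j(c'')$ for all real $c'<z_j<c''$.

We consider Lipschitz curves $z(s)$ with a witness $x^s$ at $z(s)$ for almost every $s$. The *slope* is $\pi(s)=\dot z(s)\cdot x^s$.

A curve may come with disjoint bounded open time intervals, called *strides*, which represent individual steps. On a stride, $z$ is affine and $x^s=x(z(s))$. Each stride has a *level* $\eta_0\ge0$. If $\eta_0=0$, then $\pi=0$ on the stride. If $\eta_0>0$, then $\operatorname{st}(\pi/\eta_0)$ is finite and bounded below on the stride, and has negative integral. The set of times outside the strides is denoted by $Z$.

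In the first lemma $z$ lies in a product of closed intervals, and $x_j$ need only be defined on their interiors. Given $\eta>0$ and interior points $c_j$ with $x_j(c_j)=O(\eta)$, put

$$\psi_j(c)=\int_{c_j}^c\operatorname{st}(x_j/\eta),\qquad\Psi_\eta(z)=\sum_j\psi_j(z_j).$$

Each $\psi_j$ is convex and lower semicontinuous, with values in $(-\infty,\infty]$, and is continuous on its domain.

**Lemma 1.** *Suppose $\operatorname{st}(\pi/\eta)\le0$ a.e. on $Z$. Then $F(s)=\Psi_\eta(z(s))$ satisfies $F(s)\le F(a)$ whenever $a\in Z$ and $s\ge a$.*

*Suppose also that $F(0)<\infty$, and that either $\operatorname{st}(\pi/\eta)<0$ on a non-null subset of $Z$, or $\eta=O(\eta_0)$ for some stride. Then $F(a)<F(0)$ for some $a\in Z$.*

**Proof.** Consider a stride $(a,a')$ with $F(a)<\infty$. No term $\operatorname{st}(\dot z_jx_j^s/\eta)$ equals $-\infty$ there, since that would make $\psi_j(z_j(a))$ infinite. Hence $\eta_0=O(\eta)$, all terms are finite, and $F(s)-F(a)=\int_a^s\operatorname{st}(\pi/\eta)$. It follows that $F(a')\le F(a)$, strictly if $\eta=O(\eta_0)$. By convexity $F\le F(a)$ on the stride.

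Next suppose $F$ is finite on an interval with ends in $Z$, and replace $F$ on each stride by its affine interpolant. The result $\tilde F$ is continuous. It is Lipschitz on each of countably many sets covering the interval, so it maps null sets to null sets. At almost every $s\in Z$ its approximate derivative is $\operatorname{st}(\pi(s)/\eta)$. Here a coordinate at an end of its domain contributes zero, since almost every such time is a density point of that level set.

If $\tilde F(s)-\epsilon s$ increased over some interval, the last times at which it took the intermediate values would form a null set whose image is an interval. So $\tilde F$ is nonincreasing. This proves both assertions as long as $F$ stays finite.

Say that a pair $(j,\pm)$ *escapes* on a time interval if $\operatorname{st}(x_j/\eta)=\pm\infty$ at an interior point of the range of $z_j$. If the first assertion fails on $[a,s]$, then $F(a)<\infty$. By lower semicontinuity, $F$ is still finite at the infimum of the times where it is infinite. Hence some pair, say $(j,+)$, escapes. Among all failures, with $\eta$ replaced by any larger number, choose one with the fewest escaping pairs.

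For almost every $c$, all times with $z_j=c$ are nonexceptional and have $\dot z_j\ne0$. Take such a $c$ in the interior of the part of the range where $x_j\gg\eta$. Let $s_c$ be the first time after $a$ at which it is reached, and put $\eta'=x_j^{s_c}\gg\eta$. Then $\dot z_j(s_c)>0$.

Either $\operatorname{st}(\pi(s_c)/\eta')\le0$, or $s_c$ lies in a stride with $\eta'=O(\eta_0)$. In both cases some term $\operatorname{st}(\dot z_kx_k^{s'}/\eta')$ is negative at a time $s'\in(a,s_c]$. So $\Psi_{\eta'}$, a sum of nonnegative terms, is positive just before $s'$, although it vanishes at time $a$. This is a failure in which $(j,+)$ does not escape and no new pair does, a contradiction. □

We will repeatedly *lift* a curve. Remove finitely many points from the interior of the range of $z_j$, call the remaining intervals *cells*, and replace $z_j$ by its truncations to the closed cells. The lifted components of a displacement have a common sign and add up to the original component. At almost every time each moving coordinate is inside a cell. A subspace $W_s$ fitting $\dot z(s)$ then has a natural copy $\hat W_s$ containing the lifted velocity.

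The next lemma is proved in the appendix.

**Lemma 2.** *For every finite family $\mathcal W$ of subspaces there is an integer $N$ with the following property. Let $\tau>0$, and suppose that for almost every $s$ there is $W_s\in\mathcal W$ with $\dot z(s)\in W_s$ and $|x^s|_{W_s}\le\tau$. Then $\lfloor x_j(c)/\tau\rfloor$ takes at most $N$ values as $c$ runs through the real interior points of the range of $z_j$.*

We call $z$ a *descent curve* for $\mathcal W$ if, for almost every $s$, some $W_s\in\mathcal W$ fits $\dot z(s)$ and the following holds. On $Z$, $\dot z(s)$ is a $W_s$-descent at $x^s$. On a stride of level $\eta_0$, $|x^s|_{W_s}=O(\eta_0)$.

**Lemma 3.** *For every finite family $\mathcal W$ there are a finite family $\mathcal W_1$ and a finite set of vectors $B_0$ with the following property. Let $z$ be a descent curve on $[0,\infty)$. Suppose that $z$ is eventually equal to $z(0)+b$, or else that $b=\lim\alpha_i(z(s_i)-z(0))$ with $s_i\to\infty$, $\alpha_i\downarrow0$, and*

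$$\limsup_{s\to\infty}\ y\cdot(z(s)-z(0))\ge0\qquad\text{whenever }y\cdot b\ge0.\tag{6}$$

*(a) For some real $\epsilon>0$ and some $W\in\mathcal W_1$ fitting $b$, the vector $b$ is a $W$-descent at $x(z(0)+\epsilon b)$.*

*(b) If $|x^s|_{W_s}=O(\theta)$ a.e., then $b$ is a combination of vectors $\beta\in B_0$ conforming to $b$ with*

$$\beta\cdot x(z(0)+\epsilon b)\le O(\theta),\qquad-\beta\cdot x(z(0)+\epsilon'b)\le O(\theta).$$

*Here $\epsilon,\epsilon'$ are positive reals, and $\epsilon'<1$ in the eventually constant case.*

**Proof.** Note that (6) also holds in the eventually constant case.

*Step 1: removing the large part of the field.* Call a convex additive subgroup $\mathcal O$ of ${}^*R$ *sufficient* if $|x^s|_{W_s}\in\mathcal O$ a.e. Then $x_j$ takes at most $N$ values modulo $\mathcal O$ inside the range of $z_j$. Otherwise Lemma 2 would fail with $\tau$ equal to half the least gap among $N+1$ of them.

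Convex subgroups are nested, so all small enough sufficient subgroups define the same cells. Lift $z$ by these cells to $\hat z$, discarding constant coordinates. Let $\hat x$ list the value of the field at one chosen point of each cell. Let $U$ be the sum of the spaces $\hat W_s$ that occur on non-null sets. Each of these subgroups contains $|\hat x|_U$ and all differences of the field within a cell. So does their intersection $\mathcal O$, which is therefore the least sufficient subgroup.

Let $\zeta$ be the projection of $\hat x$ on $U^\perp$. On cell $l$ of coordinate $j$, put $\xi_l=x_j-\zeta_l$. Then $\xi$ takes values in $\mathcal O$, the curve $\hat z$ stays in $\hat z(0)+U$, and its slope for $\xi$ is $\pi$. From one cell to the next, $\zeta_l$ increases by an amount outside $\mathcal O$. On a stride the terms $\dot z_jx_j^s$ are nondecreasing and their sum lies in $\mathcal O$. So no cell boundary is crossed, and strides of $z$ are strides of $\hat z$.

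Define $\hat b\in U$ from $\hat z$ as $b$ is defined from $z$, passing to a subsequence if necessary. Let $U'$ consist of the vectors of $U$ supported within the support of $\hat b$. Let $W$ be its image under summation over cells. Then $W$ fits $b$, and neighborhoods of $\hat b$ in $U'$ map onto neighborhoods of $b$ in $W$. There are finitely many possibilities for $W$ and for the images of circuits of $U$. These form $\mathcal W_1$ and $B_0$.

For (b), note that $\mathcal O\subset O(\theta)$. Decompose $\hat b$ into conforming circuits of $U$; they are orthogonal to $\zeta$. For each $j$ with $b_j\ne0$, place $z_j(0)+\epsilon b_j$ in the first cell met in the direction $b_j$, and $z_j(0)+\epsilon'b_j$ in the last cell on which $\hat b$ is nonzero. The two inequalities follow.

*Step 2: reduction to the first cells.* Suppose $\hat b$ is nonzero on a cell other than these first cells. For $\hat b'\in U'$ near $\hat b$, with image $b'$, the number $b'\cdot x(z(0)+\epsilon b)$ falls short of $\hat b'\cdot\zeta=0$ by an amount outside $\mathcal O$. This gives (a).

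So assume that $\hat b$ is supported on first cells. It then suffices to show that $\hat b$ is a $U'$-descent for $\xi$ at $\hat z(0)+\epsilon\hat b$, for some small $\epsilon$. This is trivial if $\mathcal O=\{0\}$, so assume otherwise.

Property (6) passes to $\hat z,\hat b$. Indeed, by transfer $U^\perp$ contains a real vector that increases strictly from cell to cell. Adding a multiple of it to a given $\hat y$, we may assume that $\hat y$ increases too. Let $y_j$ be its value on a cell whose closure contains $z_j(0)$, namely the first cell if $b_j\ne0$. Then $y\cdot b=\hat y\cdot\hat b$ and $\hat y\cdot(\hat z(s)-\hat z(0))\ge y\cdot(z(s)-z(0))$.

*Step 3: steep ends.* Form $\psi_l$ and $\Psi_\eta$ from $\xi$, for sufficiently large $\eta\in\mathcal O$. Call an end of a cell *steep* if $\psi_l$ is infinite there for all such $\eta$. We claim that no coordinate of $\hat z$ arrives at a steep end from the interior.

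Suppose a coordinate is interior on $[a,a')$ and at a steep end at $a'$. Choose such an interval with as many coordinates as possible interior throughout $[a,a')$. No arrival occurs in $(a,a')$, since a short interval preceding it would be a better choice. Hence, for $a$ close to $a'$, every coordinate is either constant on $[a,a']$ or not at a steep end at time $a$.

If such an $a$ can be taken in $Z$, Lemma 1 applied to the nonconstant coordinates gives a contradiction. Otherwise the arrival ends a stride. There the increase of each term of $\pi$ is at most that of $\pi$, and $\operatorname{st}(\pi/\eta)$ is integrable for large $\eta\in\mathcal O$. So the end is not steep. This proves the claim.

Every coordinate is interior at some time, so eventually none is at a steep end. Choose $a\in Z$ and $\eta\in\mathcal O$ with $\Psi_\eta(\hat z(a))<\infty$. The subgroup of numbers $\ll\eta$ is not sufficient. Lemma 1 therefore gives a real $\alpha$ with

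$$\Psi_\eta(\hat z(s))\le\alpha<\Psi_\eta(\hat z(0))\le\infty\qquad\text{for all large }s.\tag{7}$$

*Step 4: conclusion.* Let $D_l$ be the closure of the domain of $\psi_l$. For $\hat b_l\ne0$ put $\xi^\epsilon_l=\xi_l(\hat z_l(0)+\epsilon\hat b_l)$. If $\hat z_l(0)\in D_l$, then by (7) this argument is interior to $D_l$ for small $\epsilon$, so $\xi_l^\epsilon=O(\eta)$. If $\hat z_l(0)\notin D_l$, then (6) and (7) show that $\hat b_l$ is nonzero and points toward $D_l$, so $-\hat b_l\xi_l^\epsilon\gg\eta$. When this second case occurs for some $l$, we obtain

$$\hat b\cdot\xi^\epsilon\le-c\max_{\hat b_l\neq0}|\xi_l^\epsilon|\quad\text{with real }c>0.\tag{8}$$

Otherwise take an affine minorant of $\Psi_\eta$ made of tangents at interior points of the $D_l$ near $\hat z_l(0)$. Use the points $\hat z_l(0)+\epsilon\hat b_l$ when $\hat b_l\ne0$, and constants when $D_l$ is a point. If the points are near enough, the minorant exceeds $\alpha$ at $\hat z(0)$. By (7) and (6), its gradient $y$ satisfies $y\cdot\hat b<0$. This again gives (8), and (8) implies (a). □

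### Runs

Call the first $\mu$ coordinates of $R^\nu$ *curved* and the others *linear*. Fix a finite family $\mathcal A$ of subspaces of $R^\nu$ and a real $\sigma\in(0,\frac12]$.

A *run* is an internal sequence of points $t^0,\dots,t^R$, with nonzero steps, together with fields $x^0,\dots,x^R$. The linear components of the fields are constants independent of $r$. The curved components satisfy (5), with $x_j^r$ in place of $\nabla g_j^r$. Some steps $u=t^{r+1}-t^r$ are designated *regular*. Each of these lies in some $W\in\mathcal A$ and satisfies

$$\int_0^1u\cdot x^r(t^r+\lambda u)\,d\lambda\le-\sigma|u|\,|x^r(t^r)|_W.\tag{9}$$

Its *level* is $|x^r(t^r)|_W$. The *defect* of the run is $\sum\omega_r$ plus the length of the other steps. An *arc* is a run formed by consecutive steps.

Parametrize a run by arc length, and write $x[s]$ for the current field at $t(s)$. The *box* $X$ of the run is the smallest product of intervals containing the values of each field on its closed step. Put $h_X(b)=\max_{x\in X}b\cdot x$. The *cone* of the run is

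$$N(X)=\{b\in R^\nu:h_X(b)\le0\}.$$

It is convex, and arcs of the run have cones containing it. The function $h_X$ is linear on each closed orthant.

A run of length $L$ is *straight with velocity $b$* if its defect, its longest step and $\max_s|t(s)-t(0)-sb|$ are all $\ll L$. We rescale it to length 1, and identify each real time with an infinitely close vertex time. If $\operatorname{st}s<\operatorname{st}s'$, then $x[s]$ is behind $x[s']$. A straight run is *rising* if $b$ has a nonzero curved component and $b\cdot x>0$ throughout its box.

A run of finite length and infinitesimal defect, translated to start at the origin, has a Lipschitz *shadow* $z=\operatorname{st}t$. Its values $x[s]$ are witnesses for any one of its fields.

Its steps of appreciable length give strides. To see this, let $\eta_0$ be the level of such a step and $e=u/|u|$. Each term $e_jx_j$ increases along the step, while $e\cdot x\ge-\eta_0$ has mean at most $-\sigma\eta_0$. So each term changes by $O(\eta_0)$ up to any time appreciably before the end. Passing from $e$ to $b=\operatorname{st}e$ discards only nonnegative increments, up to errors infinitesimal relative to $\eta_0$. This gives the stride conditions. It also gives $|x^s|_{W'}=O(\eta_0)$, where $W'$ is the largest subspace of $W$ fitting $b$.

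Almost every $s\in Z$ is a density point of $Z$ at which $z$ is differentiable. For small real $h$, the arc over $[s,s+h]$ then has longest step and deviation from linear motion $o(h)$. By saturation there is a straight arc of velocity $\dot z(s)$ infinitely close to $s$. We call it a *tangent arc*.

We will prove the following statement by induction.

**H($\mu$).** *For all $\nu,\mathcal A,\sigma$ there is a finite family $\mathcal W$ such that the velocity of every straight run with $\mu$ curved coordinates lies in $\Gamma(\mathcal W,x[0])$.*

In Lemmas 4–7 we assume H($\mu-1$) and consider runs with $\mu$ curved coordinates.

**Lemma 4.** *There is a finite family $\mathcal W_0\supset\mathcal A$, closed under intersection with coordinate subspaces, with the following property. Consider a straight run of velocity $b$ on which some curved component of $x[s]$ varies by at most $\tau$.*

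*(a) We have $b\cdot x[0]\le3\tau$. Moreover $b$ lies in some $W\in\mathcal W_0$ with $|x[0]|_W=O(|b\cdot x[0]|+\tau)$.*

*(b) If the run is rising and $\theta\gg\tau$, the regular steps of level above $\theta$ have infinitesimal total length.*

*(c) If all regular steps have level at most $\tau$, then $-b\cdot x\le O(\tau)$ for some $x$ in the box.*

**Proof.** Freeze the given component at its initial value, making it linear. Then (9) holds with an error of at most $2\tau|u|$. Add a linear coordinate, with field $-3\tau$, that increases by $|u|$ at every step. The regular steps are regular for the spaces $W\times R$, with a smaller real parameter. The new velocity is proportional to $(b,1)$. Applying H($\mu-1$) and projecting its subspaces gives (a).

For (b), add a further linear coordinate, with field $\sigma\theta/4$, that increases by $|u|$ at the steps in question. These steps remain regular, now for $W\times R^2$. If their length were appreciable, some tangent arc would have velocity proportional to $(b,1,\lambda)$ with real $\lambda>0$. Then H($\mu-1$) would give $-3\tau+\lambda\sigma\theta/4\le0$, which is false.

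For (c), reverse the run, and traverse each regular step along the negatives of circuits $\beta$ of $W$ conforming to it. On these segments $-\beta\cdot x\le-\beta\cdot x^r(t^r)\le\tau$. Freeze the given component, and add a linear coordinate that counts length and has field $-2\tau$. The slopes become nonpositive. By the subdivision remark we obtain a run of infinitesimal defect for a fixed finite family of lines. Its tangent velocities are positive multiples of $(-b,\lambda)$ with $\lambda$ real. Now apply H($\mu-1$) to a tangent arc. □

**Lemma 5.** *Suppose the velocity $b$ of a straight run has a nonzero curved component, and the run contains no rising arc. Then $b$ is a $W$-descent at $x[0]$ for some $W\in\mathcal W_0$ fitting $b$.*

**Proof.** We have $b\cdot x[0]\le b\cdot x[\frac34]\le0$, since otherwise the last fifth of the run would be rising. On the middle third, every component with $b_j\ne0$ therefore stays within $O(|b\cdot x[0]|)$ of its value at time 0. Apply Lemma 4(a) to this third, and shrink $W$ to fit $b$. We get $|x[0]|_W=O(|b\cdot x[0]|)$. □

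Let $\mathcal W_1$ and $B_0$ be obtained from $\mathcal W_0$ by Lemma 3, with $\{0\}$ included in $\mathcal W_1$. Given a finite set $S\subset R^\nu$, call an arc *complete* if its cone misses $S$. Every arc of an incomplete arc is incomplete.

**Lemma 6.** *Consider a straight run of velocity $b$ in which every arc of appreciable length is complete and no incomplete arc is rising. Then $b=b^0+\mathbb Ev$. Here $b^0$ lies in the closed convex hull of $0$ and those velocities of incomplete straight arcs that have zero curved part. The vector $v$ is a bounded random vector with the following properties almost surely.*

*(a) For some $W\in\mathcal W_1$ and some complete arc with box $X'$, $v$ is interior to $N(X')\cap W$ relative to $W$.*

*(b) Suppose all regular steps have level at most $\theta$, and some curved component of $x[s]$ varies by at most $\theta$. Then $v$ is a combination of vectors $\beta\in B_0$ with $h_{X'}(\beta)\le O(\theta)$ and $h_{X''}(-\beta)\le O(\theta)$, where $X',X''$ are boxes of complete arcs.*

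**Proof.** Cut the run greedily into shortest complete arcs, called *rounds*; the last may be incomplete. Each round is a possibly empty incomplete arc followed by one step. Its length $\ell_k$ is therefore infinitesimal. Number the rounds cyclically and put

$$\bar\ell_k=\tfrac13\sum_{i\in{}^*\mathbb Z}2^{-|i|}\ell_{k+i}.$$

These weights are infinitesimal and sum to 1, and consecutive weights differ by a factor of at most 2. They define a Loeb probability measure on the indices. The formula $P\phi(k)=\operatorname{st}(\bar\ell_{k+1}/\bar\ell_k)\phi(k+1)$ defines a positive invertible isometry of $L^1$.

Rescale the run by $1/\bar\ell_k$ about the start of round $k$. For almost every $k$, all rounds $k+i$ with $i\in\mathbb Z$ are complete and have infinitesimal defect at this scale. Let $z^k$ be their shadow. Round $k+i$ has duration $P^i\lambda(k)$, where $\lambda(k)=\operatorname{st}(\ell_k/\bar\ell_k)\le3$ and $\mathbb E\lambda=1$.

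Modify $z^k$ by setting its velocity to zero at those times of $Z$ where the curved velocity vanishes. Only linear coordinates change. At almost every time of $Z$ the tangent arc is incomplete. Take as witness the value of the field at its middle, and apply Lemma 5 to its second half when the curved velocity is nonzero. This shows that the modified curve is a descent curve for $\mathcal W_0$. Under the hypothesis of (b), Lemma 4(c) applied to the first third of the tangent arc also gives $|x^s|_{W_s}=O(\theta)$. The same bound holds on strides.

Let $f(k)$ be the modified displacement during round $k$. It is bounded. It is also measurable, being a Borel function of $z^k$ and of the shadow of the distance to the nearest vertex time. The discarded displacement has mean $b^0$ as described, and $b=b^0+\mathbb Ef$.

We use the Hopf decomposition and the ratio ergodic theorem [10, Ch. 3]. The space splits into two invariant parts. On the dissipative part, $\sum_{i\in\mathbb Z}P^i1<\infty$. On the conservative part, $\Sigma_i=\sum_{0\le l<i}P^l1\to\infty$, and $\Sigma_i^{-1}\sum_{0\le l<i}P^l\phi$ converges a.e. to the conditional expectation of $\phi\in L^1$ on the invariant sets.

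Let $v$ be this limit for $f$ on the conservative part, and let $v=\sum_{\mathbb Z}P^if/\sum_{\mathbb Z}P^i1$ on the dissipative part. Then $\mathbb Ev=\mathbb Ef$; on the dissipative part this follows by shifting each term of the numerator. Where $v=0$ there is nothing more to prove.

On the dissipative part the modified curve has finite duration, and its total displacement is a positive multiple of $v$. Extend it as a constant and apply Lemma 3. The rounds $k+i$ shrink to its two endpoints as $i\to\mp\infty$. Early and late rounds therefore supply $X'$ and $X''$.

On the conservative part we must verify (6), a recurrence property in the spirit of [2]. Put $Q_i=\sum_{0\le l<i}P^l(f-v)$ and $M(y)=\sup_{i\ge0}y\cdot Q_i$. The cone on which $M$ is finite is invariant, and so is its span $V$, a measurable random subspace. Let $y$ be the projection on $V$ of a rational vector. On the invariant set where $M=M(y)$ is finite,

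$$M=\max\{0,\ y\cdot(f-v)+PM\}.$$

So $e=M-y\cdot(f-v)-PM$ is bounded and nonnegative, and

$$y\cdot Q_i=M-P^iM-\sum_{0\le l<i}P^le.$$

Dividing by $\Sigma_i$ shows that $e=0$. Thus $\sup_{l\ge i}y\cdot Q_l=M(y)$ for every $i$. Both sides are lower semicontinuous convex functions of $y$ with the same domain, and they agree on a dense subset of it. So they agree everywhere. Hence $\limsup y\cdot Q_i\ge0$ for all $y$, which gives (6) with $b=v$.

Apply Lemma 3 from the start of round $k+i$, with $i$ large. The box of round $k$ is behind the field value in Lemma 3(a), and serves as $X'$. The ratio theorem for $\lambda$ and $P\lambda$ gives $P^l\lambda/\Sigma_l\to0$. So much later rounds lie entirely beyond any given position in each curved coordinate with $v_j\ne0$, and they supply $X''$. □

**Lemma 7.** *There are no rising runs.*

**Proof.** Let $B_1\supset B_0$ be a finite set containing generators of every cone $W\cap\Omega\cap\{\beta:y\cdot\beta\ge0\}$. Here $W$ is spanned by a subset of $B_0$, $\Omega$ is a closed orthant, and $y\in\{0,\pm1\}^\nu$. Choose a real $K$ with two properties:

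- $K|\beta_j|>|u_j|$ whenever $u,\beta\in B_1$ and $\beta_j\ne0$.
- Every $u\in B_1$ in the span of a subset of $B_0$ is a combination of that subset with coefficients of total magnitude less than $K$.

Put $B=\{u\pm K\beta:u,\beta\in B_1\}$. Suppose rising runs exist. Choose one, with velocity $b$, box $X$ and cone $N$, for which $N\cap B$ is maximal. Put $S=B\setminus N$. All its rising arcs are complete, including all arcs of appreciable length. Thus the hypotheses of Lemma 6 hold.

Put $\rho(s)=b\cdot x[s]>0$, and fix a curved $j$ with $b_j\ne0$. Lemma 4(a), applied to an arc strictly between real times $s<s'$, gives $\rho(s)\le3(\rho(s')-\rho(s))/|b_j|$. Since $[s,s']$ can be subdivided at will, $\rho(s)\ll\rho(s')$.

Let $F(s)$ be the set of $\beta\in B_0$ such that $h_{X'}(\beta)\le\rho(s)$ and $h_{X''}(-\beta)\le\rho(s)$ for the boxes of some complete arcs in $[0,s]$. This set increases with $s$. So it takes a single value $F$ at some times $0<s_1<\dots<s_8$. Write $\rho_i=\rho(s_i)$, let $W$ be the span of $F$, and let $X_1$ be the box of $[0,s_1]$.

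We claim that

$$|x^*|_W=O(\rho_1)\quad\text{for some }x^*\in X_1.\tag{10}$$

Suppose $h_{X_1}(u)<-K\rho_1$ for some $u\in B_1\cap W$. For $\beta\in F$, each of $u\pm K\beta$ lies in the cone of a complete arc, hence in $N$. So $K|\beta\cdot x|\le|u\cdot x|\ne0$ on $X_1$, contrary to the second property of $K$. By linearity on orthants it follows that $h_{X_1}(u)\ge-C\rho_1|u|$ on ${}^*W$, with $C$ real. The minimax theorem gives (10).

On $[s_4,s_5]$ the component $x_j[s]$ varies by $O(\rho_6)$. By Lemma 4(b) we may declare its steps of level above $\rho_7$ irregular. Apply Lemma 6 to this arc with $\theta=\rho_7$. Since $F(s_8)=F$, we get $v\in W$ almost surely. The vector $b'=\mathbb Ev\in W$ has the same curved part as $b$. For every $x$ in the box of this arc,

$$b'\cdot x=b'\cdot x^*+b\cdot(x-x^*)\ge\rho_3-O(\rho_2).\tag{11}$$

Write $X=\prod[x_i^-,x_i^+]$. Let $J^+$ be the set of $i$ with $x_i^+-x_i^*\gg\rho_2$, and $J^-$ the set with $x_i^*-x_i^-\gg\rho_2$. Put $y=1_{J^+}-1_{J^-}$. Call $\beta\in W$ *outward* if it has a positive component in $J^+$ or a negative one in $J^-$. By (10), $\beta$ is outward exactly when $h_X(\beta)\gg\rho_2$. If $\beta$ is not outward and $y\cdot\beta\ge0$, then it vanishes on $J^+\cup J^-$, and $\beta\cdot x=O(\rho_2)$ on $X$.

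On $X_1$ we have $0<b\cdot x\le\rho_2$. When $b_i>0$, side $i$ of $X_1$ therefore has length $O(\rho_2)$. It also contains $x_i^-$, so $i\notin J^-$. Likewise $b_i<0$ implies $i\notin J^+$. Since $b'$ is outward by (11), we get $y\cdot b'>0$. Hence $y\cdot v>0$ with positive probability.

Take such a $v$, with the box $X'$ of Lemma 6(a). By (11) and linearity on the orthant of $-b'$, some $u\in B_1\cap W$ has $-h_{X'}(u)\gg\rho_2$. For every outward $\beta\in B_1\cap W$, the vector $u+K\beta$ is outward. It thus lies in $S$, and so outside $N(X')$. This forces $h_{X'}(\beta)\gg\rho_2$.

Now $v$ is a positive combination of vectors $\beta\in B_1\cap W$ that lie in one orthant and satisfy $y\cdot\beta\ge0$. At least one of them is outward. Therefore $h_{X'}(v)>0$, contradicting $v\in N(X')$. □

**Lemma 8.** *H($\mu$) holds for every $\mu$.*

**Proof.** For $\mu=0$ the field is constant. The regular steps in $W$ lie in the convex cone $\{u\in{}^*W:u\cdot x\le-\sigma|u||x|_W\}$. The standard part of their sum is thus zero or a $W$-descent. So the family of all sums of members of $\mathcal A$, together with $\{0\}$, will do.

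Assume H($\mu-1$). Lemmas 5 and 7 dispose of velocities with nonzero curved part. Let $\mathcal W_2$ consist of all sums of members of $\mathcal W_1$. For $W\in\mathcal W_2$, let $W^0$ be its subspace of vectors with zero curved part. Let $\mathcal L$ consist of all sums of the spaces $W^0$.

Fix the linear components of the fields. They determine $\Gamma=\Gamma(\mathcal L,x)$, which is a convex cone. We show that $\Gamma$ contains every velocity with zero curved part.

*Choice of a run.* Let $\mathcal Q$ be the countable set of vertices of the intersections of spaces in $\mathcal W_2$ with closed dyadic cubes. For $Y\subset\mathcal Q$, let $\mathcal K(Y)$ be the set of velocities with zero curved part of straight runs whose cone contains $Y$. By saturation these sets are compact, and $\mathcal K(\bigcup Y_i)=\bigcap\mathcal K(Y_i)$ for increasing sequences $Y_i$.

Suppose $w^0\in\mathcal K(\emptyset)\setminus\Gamma$. Separate the origin repeatedly from the convex set $\{\gamma-\lambda w^0:\gamma\in\Gamma,\lambda>0\}$, each time within the kernel of the preceding functionals. Stop at the first functional that does not vanish at $w^0$. This gives a lexicographic preorder with $\Gamma\preceq0\prec w^0$.

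The maximizers of $\mathcal K(\emptyset)$ for this preorder form a nonempty compact set. Going through $\mathcal Q$ in order, choose a maximal $Y$ for which $\mathcal K(Y)$ contains a maximizer $w$. Take a corresponding run, with cone $N$.

*Choice of $S$.* Let $W\in\mathcal W_2$ be such that $G=\overline{N\cap W}\ne W$, and put $\Lambda=G\cap(-G)$. Choose a nonzero $y_W\in W$ that vanishes on $\Lambda$ and is negative on $G\setminus\Lambda$. The compact set

$$A=\{u\in W\cap\Lambda^\perp:\ |u|=1,\ y_W\cdot u\ge0\}$$

misses $G$. Cover a neighborhood of $A$ in $W$ by finitely many dyadic cubes missing $G$. Put the vertices of their intersections with $W$ into $S$. Do this for each such $W$.

Then every complete arc, with box $X'$, satisfies

$$y_W\cdot v\le0\qquad\text{for all }v\in N(X')\cap W.\tag{12}$$

Otherwise we may scale $v$ to the form $l+u$ with $l\in\Lambda$ and $u\in A$. Adding an element of $N\cap W$ close to $-l$ gives a point of $N(X')$ in one of the cubes. Since $h_{X'}$ is linear on that cube, a member of $S$ lies in $N(X')$, which is impossible.

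*Conclusion.* By maximality of $Y$, arcs of appreciable length are complete. The velocities with zero curved part of incomplete straight arcs lie in the compact set $\bigcup_{\beta\in S}\mathcal K(Y\cup\{\beta\})$, whose members are all $\prec w$. So Lemma 6 gives $w=b^0+w^1$ with $b^0\prec w$ and $w^1=\mathbb Ev$. Hence $w^1\succ0$, and $w^1\notin\Gamma$.

Let $W$ be the sum of those subspaces in Lemma 6(a) that occur on non-null sets. Then $w^1\in W^0$, but $w^1$ is not a $W^0$-descent. It is thus a limit of vectors $w'\in W^0$ with $w'\cdot x>0$, and these satisfy $-w'\in N$ and $w'\notin N$. Consequently $-w^1\in G=\overline{N\cap W}$. Also $G\ne W$, because a dense convex subset of $W$ is all of $W$.

It follows that $y_W\cdot\mathbb Ev\ge0$. By (12), $y_W\cdot v=0$ almost surely. The interiority in Lemma 6(a), with (12), now makes $y_W$ orthogonal to each summand of $W$. This contradicts $y_W\ne0$. □

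We can now prove the main result.

**Proposition 1.** *There is a constant $C=C(E,\mathcal A,\sigma)$ with the following property. For any costs satisfying Assumption A and (5), and any sequence $p^0,\dots,p^R$ with defect $D$,*

$$\sum_{r<R}|p^{r+1}-p^r|\le C\,(|p^R-p^0|+D).\tag{13}$$

*If $p^*$ minimizes $q^0$, then also*

$$\sum_{r<R}|p^{r+1}-p^r|\le C\,(|p^*-p^0|+D).\tag{14}$$

*In particular, if $q^0$ has a minimizer, every infinite sequence of finite defect converges.*

**Proof.** Call a real run *closed* if $t^R=t^0$ and $x^R=x^0$. Let $L$ be its length, $D'$ its defect, and $L^+$ the length of its regular steps of positive level. We claim that for each real $\epsilon>0$ there is a $C'$, independent of the run, with

$$L^+\le\epsilon L+C'D'.\tag{15}$$

If not, there is an internal closed run with $L^+>\epsilon L$ and $D'\ll L$. Let $\theta$ be its least positive level. Add a linear coordinate, with field $\sigma\theta/2$, that increases by $|u|$ at each regular step of positive level. These steps remain regular for $W\times R$, with a smaller real parameter. Repeat the run an infinite hyperinteger number of times. We obtain a straight run of velocity $(0,\lambda)$ with $\lambda>0$. This velocity has positive product with the field, contradicting Lemma 8.

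Now put $\nu=n+m$ and $t^r=(p^r,E^Tp^r)$, and use the fields $(0,\nabla g^r)$. Omit zero steps, adding their drifts to adjacent ones. As family take the images of the spaces in $\mathcal A$, together with the lines spanned by circuits of $\mathcal T=\{(p,E^Tp):p\in R^n\}$. Armijo steps become regular steps of positive level, with a parameter depending only on $E$ and $\sigma$. Reset the final field to the initial one, which at most doubles the drift.

For (13), close the run by one irregular step and apply (15) with $\epsilon=\frac14$.

For (14), first go from $t^R$ to $t^*=(p^*,E^Tp^*)$ along circuits $\beta$ of $\mathcal T$ conforming to $t^*-t^R$. On these segments $\beta\cdot x^0(t)\le\beta\cdot x^0(t^*)=0$. By the subdivision remark they add arbitrarily little defect. Then return to $t^0$ by one irregular step. If $L_0$ is the original length, the closed run has length at most $(\nu+1)(L_0+|t^*-t^0|)$. Apply (15) with $\epsilon=1/(2\nu+2)$. □

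In the remaining propositions the cost is fixed, and $P^*$ denotes the set of minimizers of $q$. By the subdivision remark, moves in finitely many fixed directions along which the cost decreases strictly need not be counted in the defect.

**Proposition 2.** *Let $\{p^r\}$ be generated by the relaxation iteration, in any order. If $P^*\ne\emptyset$, then*

$$\sum_{k\ge r}|p^{k+1}-p^k|\le C(E,\sigma)\operatorname{dist}(p^r,P^*)\qquad\text{for all }r.$$

*Suppose every coordinate is chosen infinitely often. If $P^*\ne\emptyset$, then $p^r$ converges to a point of $P^*$. If $P^*=\emptyset$, then $|p^r|\to\infty$.*

**Proof.** The estimate follows from (14). When $i$ is chosen we have $|d_i(p^{r+1})-d_i(p^r)|\ge(1-\delta)|d_i(p^r)|$. So if $p^r$ converges, every $d_i$ vanishes at the limit. If $P^*$ is empty the length must therefore be infinite, and (13) gives $|p^r|\to\infty$. □

**Proposition 3.** *There are constants $c(E)>0$ and $C(E)$ with the following property. If $P^*\ne\emptyset$ and $0<\gamma\le c(E)/(1+T)$, the delayed iteration is well defined and has length at most $C(E)\operatorname{dist}(p^0,P^*)$. If every price is updated infinitely often, the limit lies in $P^*$.*

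**Proof.** We may assume $E\ne0$. Let $\kappa=\max_{e_{ij}\ne0}|E_j|/|e_{ij}|$, and let $e_i$ be the $i$th coordinate vector. Comparing terms gives

$$d_i(p'-\kappa|p-p'|e_i)\le d_i(p)\le d_i(p'+\kappa|p-p'|e_i).$$

Taking $p\in P^*$ shows that $\lambda_i$ is defined everywhere. The same inequalities show that it is $\kappa$-Lipschitz.

Let $\gamma\le\frac12$. If $2\kappa|\hat p^r-p^r|<|\lambda_i(\hat p^r)|$, the step has the sign of $\lambda_i(p^r)$ and is no longer than it. So $q$ decreases strictly along the step. Any other step has length at most $2\gamma\kappa|\hat p^r-p^r|$.

If $L$ is the length of the first $R$ steps, then $\sum_{r<R}|\hat p^r-p^r|\le TL$. Hence (14) gives $L\le C(\operatorname{dist}(p^0,P^*)+2\gamma\kappa TL)$. This proves the bound when $4C\gamma\kappa T\le1$. The steps then tend to zero, so every $\lambda_i$ vanishes at the limit. □

**Proposition 4.** *Let $p^*\in P^*$. In the averaging iteration, the total distance travelled by all $K$ vectors is at most $C(E,K,\sigma)$ times the sum of their initial distances from $p^*$.*

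*Suppose that the pairs that average infinitely often form a connected graph on the processors, and that every coordinate is relaxed infinitely often by some processor. Then all vectors converge to the same point of $P^*$.*

**Proof.** Consider finitely many iterations. Subdivide the relaxation moves into Armijo steps and an arbitrarily short remainder. For small $\epsilon>0$ these are Armijo steps, with parameter $\sigma/2$, for

$$\sum_{k=1}^K\big(q(p^{(k)})+\epsilon|p^{(k)}-p^*|^2\big).$$

This function has the form (2), with a matrix independent of $\epsilon$, and is minimized at $(p^*,\dots,p^*)$.

To average two vectors with images $t,t'\in\mathcal T$, decompose $(t'-t)/2$ into conforming circuits $\beta$. Move the pair along the directions $(\beta,-\beta)$ in turn. The two vectors approach each other without crossing in any component. So the terms $q$ contribute a nonpositive slope, and the quadratic terms a negative one.

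The bound now follows from (14), and each vector converges. Vectors that are averaged infinitely often share their limit. This common limit is optimal by the argument of Proposition 2. □

## Appendix. Proof of Lemma 2

It suffices to treat compact arcs $\gamma$ of the curve. Let $\#_j(\gamma,\theta)$ be the number of values of $\lfloor x_j/\theta\rfloor$ inside the range of $z_j$, and put $\#=\sum_j\#_j$.

We use induction on the number $\mu$ of nonconstant, or curved, components of the field. For fixed $\mu$ we use induction on the size of $\mathcal W$. Both initial cases are trivial. *Bounded* means bounded in terms of $\mu$, $\nu$ and $\mathcal W$.

Let $V$ be the sum of the members of $\mathcal W$. Call an arc *full* if every member occurs as $W_s$ on it. By induction, $\#(\cdot,\tau)$ is bounded on arcs that are not full.

*Removing slabs.* Let $\theta\ge\tau$. Suppose $\#_j(\gamma,\theta)$ is bounded for one curved $j$. Lift that coordinate by the intervals on which $\lfloor x_j/\theta\rfloor$ is constant, after shrinking each $W_s$ to fit $\dot z(s)$. Freeze the field on each interval. The induction on $\mu$, with tolerance $2\theta$, shows that $\#(\gamma,\theta)$ is bounded.

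A *slab* is a set $\{z:z_j\in I\}$, where $j$ is curved and $I$ is a closed interval inside which $\lfloor x_j/\theta\rfloor$ takes boundedly many values. We allow $I$ to be a point, in which case the slab is a hyperplane.

Suppose $\#(\cdot,\theta)$ is bounded on the subarcs missing a slab. If $\gamma$ meets the slab, the part of the range of $z_j$ on either side of $I$ is exhausted by an increasing family of such subarcs. Thus $\#_j(\gamma,\theta)$ is bounded, and hence so is $\#(\gamma,\theta)$. By repetition:

**(I)** If $\#(\cdot,\theta)$ is bounded on the subarcs that miss each of boundedly many slabs, then $\#(\gamma,\theta)$ is bounded.

This elimination resembles Brown's argument for locally finite semigroups [6].

*Changing the scale.* Let $\Theta$ be a set of numbers $2^i\tau$, $i\in{}^*\mathbb N$.

**(II)** Suppose that $\#(\gamma,\theta)\le K$ for all $\theta\in\Theta$, and that every point $z$ of $\gamma$ has some $\theta\in\Theta$ with $\theta\le K(\tau+|x(z)|_V)$. If $K$ is bounded, so is $\#(\gamma,\tau)$.

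To prove this, let $c$ be a small fixed power of $\frac12$. The sets of breakpoints of $\lfloor x_j/(c\theta)\rfloor$, for $\theta\in\Theta$, are nested and of bounded size. So their union has bounded size. Take the hyperplanes through these points and through the ends of the ranges.

If no subarc missing them is full, apply (I). Otherwise choose a point $z$ on a full one, with its $\theta$. All witnesses on that subarc differ from $x(z)$ by at most $c\theta$ in each component. So $|x(z)|_V\le C(\tau+c\theta)$, with $C$ bounded independently of $c$. For $c$ small enough, $\theta/\tau$ is then bounded, and $\#(\gamma,\theta)\le K$ gives the conclusion.

*Removing the constant components.* Let $V^0$ consist of the vectors in $V$ with zero curved part. The constant $\kappa=|x|_{V^0}$ is at most $|x(z)|_V$. Some vector orthogonal to $V$ has its noncurved part within $\kappa$ of that of $x$.

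Subtract this vector from the field, and project the curve and the subspaces on the curved coordinates. The hypothesis of the lemma then holds with a tolerance $\theta=2^i\tau$ comparable to $\tau+\kappa$. By (II) with $\Theta=\{\theta\}$, it suffices to treat the case in which all coordinates are curved.

*Centering.* Minimize the internal convex function with gradient $x$ over the intersection of $z(0)+{}^*V$ with a real cube that contains $\gamma$ in its interior. Let $z^*$ be a minimizer. By the optimality conditions, we may subtract from the field a vector orthogonal to $V$ so that $x_j(c)(c-z_j^*)\ge0$ on the cube.

Let $K_1$ be a constant to be chosen below. By (I) we may assume that $\gamma$ misses the following sets:

- the hyperplanes $z_j=\operatorname{st}z_j^*$;
- the closures of the sets $|x_j|\le K_1\tau$;
- the hyperplanes at which $x_j/\tau$ passes from finite to infinite.

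After changes of sign, $z_j>\operatorname{st}z_j^*$ and $x_j>K_1\tau$ along $\gamma$. In particular $V$ contains a positive vector, so $|x(z)|\le C|x(z)|_V$ along $\gamma$.

Call a subarc *unordered* if none of its points exceeds another in every coordinate. For such a subarc, let $\Theta$ consist of the numbers $2^i\tau$ that are at least $|x(z)|$ for one of its points $z$. For $\theta\in\Theta$, the subarc is covered by the $\mu$ slabs $0\le x_j\le\theta$. By (I) and (II), unordered subarcs therefore satisfy $\#(\cdot,\tau)\le N_0$, where $N_0$ is bounded and independent of $K_1$.

*Conclusion.* Suppose first that some $x_j\gg\tau$ throughout $\gamma$. If $z<z'$ were points of $\gamma$, put $\eta=|x(z)|\gg\tau$ and traverse the curve from $z$ to $z'$. Its slope is $O(\tau)$, but $\Psi_\eta(z')>\Psi_\eta(z)$. This contradicts Lemma 1, applied with no strides. So $\gamma$ is unordered.

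In the remaining case all $x_j/\tau$ are finite on $\gamma$, so $\#(\gamma,\tau)$ is finite. Suppose it exceeds $N_0$. As the end of a subarc advances, the count jumps by at most $4\mu$. So some subarc has $N_0<\#\le N_0+4\mu$.

Lift all coordinates of that subarc by the intervals on which $\lfloor x_j/\tau\rfloor$ is constant. Let $\hat x$ list one field value from each cell. Its components exceed $K_1\tau$. Its projection on the sum $U$ of the lifted subspaces has norm at most $C\tau$, where $C$ is independent of $K_1$.

Choose $K_1>C$. Then the projection of $\hat x$ on $U^\perp$ is positive, and it is orthogonal to every lifted displacement. So the subarc is unordered, contradicting $\#>N_0$. In both cases $\#(\gamma,\tau)\le N_0$. □
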